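# Width is as Important as Depth in Input Convex Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vardi, Yehudai and Shamir (2022) proved that every ReLU network on $\mathbb R^d$ can be approximated by a network of width $O(d)$ and polynomial depth. We ask whether this requires negative weights between hidden neurons, and show that it does. Networks without such weights are known as input convex neural networks (ICNNs). For every $W$ between $2d$ and $\mathrm{poly}(d)$, we construct a ReLU ICNN of width $W$ and depth $O(\sqrt d)$, such that any ICNN of width $W/640$ approximating it to inverse polynomial accuracy has depth $2^{\tilde\Omega(\sqrt d)}$. The narrow network may use weights of any magnitude, and a different convex nondecreasing activation at each neuron. Removing a single layer from the same target also forces exponential size, so width and depth are incomparable resources for ICNNs. Over a large range of widths, we determine the least depth needed for our targets up to a constant factor in the exponent.

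## 1 Introduction

Depth is hard to remove from a neural network. Some functions have small deep networks, while every shallow approximation is exponentially wide (Eldan and Shamir, 2016; Telgarsky, 2016). Lu et al. (2017) asked whether width is equally hard to remove, and Vardi et al. (2022) showed that it is not. They approximate any ReLU network of width $n$ and depth $L$ by one of width $O(d)$ and depth $\tilde O(n^2L^2)$, where $d$ is the input dimension.

Their narrow network stores a whole layer in the digits of one number, and reads the digits back with a sawtooth function. It therefore subtracts hidden neurons from each other, even if the target never does. This matters for *input convex neural networks* (ICNNs), in which all weights leaving hidden neurons are nonnegative (Amos et al., 2017). The sign constraint guarantees a convex output, which is why these networks are used in control and optimal transport (Chen et al., 2019; Makkuva et al., 2020). ICNNs with one hidden neuron per layer are already universal for convex functions (Chen et al., 2019), so the issue is efficiency:

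> *Is subtraction needed in order to trade width for depth? That is, can every wide ICNN be approximated by a narrow ICNN of polynomial depth?*

We show that it cannot, even if the width only has to shrink by a constant factor.

**Theorem 1.1 (Informal).** *For every $2d\le W\le \mathrm{poly}(d)$ there are a $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, computed by a ReLU ICNN of width $W$ and depth $O(\sqrt d)$, and a distribution with bounded density on $[-3,3]^d$, with the following property. Suppose that an ICNN approximates $f$ with sufficiently small inverse polynomial error and failure probability.*

1. *If its width is at most $W/640$, then its depth is $2^{\Omega(\sqrt d/\log^2 d)}$.*
2. *If it has fewer layers than the target, then its width is $2^{\Omega(\sqrt d/\log d)}$.*

The formal statement is Thm. 3.1. By the theorem of Vardi et al., the same function under the same distribution has an unconstrained approximation of width $5d$ and polynomial depth. The question of Lu et al. thus has opposite answers with and without negative hidden weights.

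The lower bound does not come from a lack of room for the input. Every layer reads the whole input for free, and the "narrow" width can be $d^{100}$. Nor does it come from limited precision, since the neurons hold exact real numbers.

### Related Work

**Width versus depth.** Lu et al. (2017) proved a polynomial lower bound on the cost of narrowing unconstrained networks. The theorem of Vardi et al. (2022) rules out a superpolynomial one for approximation. Stier (2026) refines the simulation of shallow networks by narrow ones. In the other direction, Safran (2026) proves an exponential depth hierarchy for unconstrained networks.

**Lower bounds for ICNNs.** Hertrich and Loho (2024) and Hertrich and Stargalla (2026) exhibit functions that need exponentially large ICNNs of every shape, even with maxout gates. Such functions cannot separate two shapes. Bakaev et al. (2025) prove depth lower bounds for exact representation by ReLU ICNNs, and mention depth-width tradeoffs as a future direction. We know of no earlier superpolynomial separation between ICNNs of different widths.

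**Time and space.** The closest analogue of our result is due to Arvind et al. (2009), who separate monotone arithmetic circuits of constant widths $k$ and $2k$. Our bound concerns numerical approximation, and widths far above the number of inputs. Tradeoffs in such a regime are called *supercritical*. They are known for space in resolution (Beame et al., 2016) and for depth in monotone circuits (Göös et al., 2024; de Rezende et al., 2024).

Our proof borrows three ideas. The target is a stack of butterfly graphs, and the last step is a probabilistic version of the pebbling arguments of Tompa (1980) and Lengauer and Tarjan (1982). We replace each variable by a gadget, as in lifting theorems (Raz and McKenzie, 1999). We also split the gap between a network and its tangent into nonnegative terms, in the spirit of the slack factorizations of Yannakakis (1991). The main new step shows that an approximating ICNN of subexponential size must contain copies of the target's neurons, connected as in the target.

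## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\sigma(z)=\max\{0,z\}$. The all-ones vector is $\mathbf 1$, the standard basis vectors are $\mathbf e_a$ for $a\in[d]$, and $\odot$ is the coordinatewise product. The slope of an affine function $\Lambda$ in direction $\mathbf e_a$ is $\partial_a\Lambda$.

### Input Convex Networks

An ICNN $\mathcal N$ has hidden layers $1,\dots,T$, where $T\geq 1$, and an output neuron $o$ in layer $T+1$. Each neuron $u$ has the preactivation
$$z_u(\mathbf x)=\sum_v A_{uv}\,\varphi_v(z_v(\mathbf x))+I_u(\mathbf x),$$
and $\mathcal N=z_o$. The sum runs over the preceding hidden layer, and is empty for layer $1$. The weights satisfy $A_{uv}\ge0$, the function $I_u$ is any affine function, and $\varphi_v:\mathbb R\to\mathbb R$ is any convex nondecreasing function. Hence every $z_u$ is convex. A *ReLU ICNN* has $\varphi_v=\sigma$ for all $v$.

### Width and Depth

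The *depth* is the number $T$ of hidden layers, and the *width* is the size of the largest hidden layer. The input does not count toward the width, which only strengthens our lower bounds. The identity is an allowed activation, so a hidden value can skip layers at the cost of one neuron per layer.

## 3 Narrow and Deep ICNNs Cannot Approximate Wide ICNNs

Our targets have two parameters: $r$ controls the width, and $S$ is the number of stacked butterflies.

**Theorem 3.1.** *Let $r\ge2$ and $S\ge1$ be integers, let $n=2^r$ and $L=rS+1$, and let $d\ge200r^2L^2$. There are a $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, computed by a ReLU ICNN of width $n+d$ and depth $L+1$, and a distribution $\mathcal D$ with bounded density on $[-3,3]^d$, such that the following holds. Let $\mathcal N$ be an ICNN of width $w$ and depth $T$ with*
$$\Pr_{\mathbf x\sim\mathcal D}\left[\,|\mathcal N(\mathbf x)-f(\mathbf x)|>\frac1{nd^9}\right]\le\frac1{nd^2}.\tag{1}$$

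1. *For every integer $R\ge2$ we have $T\ge R^{S(1-40Rw/n)-1}$. In particular, if $w\le n/160$ then*
$$T\ge\left\lfloor\frac n{80w}\right\rfloor^{S/2-1}.$$
2. *If $T\le L$, then $wT>4^L$.*

We prove this in Appendix A. To obtain Thm. 1.1, take a power of two $n\in(W/4,W/2]$ and the largest admissible $S$, which is $\Theta(\sqrt d/\log^2d)$.

### 3.1 The Target Network

Partition $[d]$ into *blocks*. For every $\ell\in[L]$, $k\in[r]$ and $i\in\{0,1\}$ there is a block $B(\ell,k,i)$ of size $K=80rL$, which we say has level $\ell$. The remaining coordinates form a block $B_0$, of size at least $80L^2$. For each block let
$$\rho_B(\mathbf x)=\frac1{|B|}\sum_{a\in B}|x_a|.$$

A *node* of level $\ell\in[L]$ is a pair $q=(\ell,j)$ with $j\in\{0,1\}^r$. Its *code* is the set of blocks $C(q)=\{B(\ell,k,j_k):k\in[r]\}$. Let $k(\ell)\in[r]$ be congruent to $\ell$ modulo $r$. The two *parents* of $q$ are $(\ell-1,j)$ and $(\ell-1,j')$, where $j'$ is $j$ with bit $k(\ell)$ flipped.

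The pairs $(0,j)$ serve only to start the recursion, with $g_{(0,j)}=\rho_{B_0}+r-\frac32$. For a node $q$ with parents $q',q''$, define
$$g_q=\sigma\Big(\frac{g_{q'}+g_{q''}}2+\sum_{B\in C(q)}(\rho_B-1)\Big),\qquad f=\frac1n\sum_{j\in\{0,1\}^r}g_{(L,j)}.$$
Since $|x_a|=2\sigma(x_a)-x_a$, this is a ReLU ICNN. Each layer holds the $d$ neurons $\sigma(x_a)$, and layer $\ell+1$ also holds the $n$ nodes of level $\ell$.

### 3.2 Proof Intuition

#### Finding the Target's Neurons

Near $\mathbf x=\mathbf 1$ all the nodes are active. Shrinking the blocks of $C(q)$ switches off $q$ and no other node, which creates a crease in the graph of $f$. Creases cannot cancel in an ICNN. Therefore $\mathcal N$ has neurons whose preactivations are, locally and up to a shift, nearly proportional to that of $q$.

This is information about one orthant only. However, a fixed convex function can behave exceptionally in few of the $2^d$ orthants. If $\mathcal N$ is not exponentially large, we can choose an orthant that is typical for all of its neurons. The neurons found above must then also bend across most of the hyperplanes $x_a=0$ by the same relative amounts as $q$. We say that they have *type* $q$.

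#### Recovering the Connections

A neuron inherits a nonnegative share of the bending of each neuron that feeds it. Following these shares from the output defines a random walk down the layers of $\mathcal N$. A neuron of type $q$ has almost no bending in the blocks on which $g_q$ does not depend, so almost none can flow into it. This forces the walk, with good probability, to pass through the types along a path in the target network. Such a path has $L$ nodes, which gives the second part of the theorem.

#### Counting the Layers

After $r$ levels of the target, the type of the walk is spread over $n$ possibilities. On the other hand, each neuron is useful to at most five types. Hence a layer chosen in advance is unlikely to be crossed once the walk has passed $r$ more levels. If $w\ll n$, each butterfly typically confines the rest of the walk to a much shorter interval of layers. This can happen $\Omega(S)$ times only if there are exponentially many layers.

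### 3.3 On the Notion of Approximation

Condition (1) is the type of guarantee used by Vardi et al. (2022). Their Thm. 3.1 takes a ReLU network of width $W$ and depth $D$ on $[-A,A]^d$, with weights bounded by $M$, and a distribution of bounded density. It gives a network of width $\max\{5d,10\}$ and depth $O(W^2D^2\log(AMW/\epsilon))$ with error at most $\epsilon$, except with any prescribed positive probability. This applies to $f$, which is an ordinary ReLU network of width $n+2d$ with weights bounded by $r$.

By Markov's inequality, Thm. 3.1 also holds if the $L^1(\mathcal D)$ or $L^2(\mathcal D)$ error is at most $1/(n^2d^{11})$. The density of $\mathcal D$ is $2^{O(d\log(nd))}$. Hence the theorem holds for the uniform distribution on the cube as well, with failure probability $2^{-\Theta(d\log(nd))}$ in place of $1/(nd^2)$.

### 3.4 Width and Depth Are Incomparable

The first part of Thm. 3.1 gives wide ICNNs that have no efficient narrow approximation. The second part, with $r=2$, gives the reverse separation.

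**Corollary 3.2.** *For every large $d$ there are a ReLU ICNN of width $d+4$ and depth $\Theta(\sqrt d)$, and a distribution $\mathcal D$, such that any shallower ICNN satisfying (1) with $n=4$ has width $2^{\Omega(\sqrt d)}$.*

## 4 A Nearly Matching Construction

The target can be narrowed by recomputing its neurons whenever they are needed. Vardi et al. (2022, Sec. 5) use this idea for exact representation. Here we recompute in batches, as is done for the fast Fourier transform (Savage and Swamy, 1978).

**Theorem 4.1.** *For every power of two $M\le n$, the function $f$ is computed on all of $\mathbb R^d$ by a ReLU ICNN of width at most $d+LM+1$ and depth at most $1+L(n/M)^{S+1}$. Consequently, if $S\ge4$ and $2d\le w\le n/d$, then the least depth of an ICNN of width at most $w$ satisfying (1) is*
$$(n/w)^{\Theta(S)}.$$

The proof is in Appendix B. In this range, allowing error and arbitrary convex activations improves on plain recomputation by at most a constant factor in the exponent.

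## 5 Discussion

We showed that the exchange of width for depth depends on negative weights. Without them, narrowing a network by a constant factor can have an exponential cost, and so can removing one layer.

Three questions remain open. First, our proof covers activations of one variable, but not maxout gates. Second, a maximum of affine functions approximates $f$ to the required accuracy with width one and depth $2^{O(d\log(nd))}$, and we do not know whether some target of polynomial size needs depth $2^{\tilde\Omega(d)}$. Third, our distribution is built for the target. It would be interesting to prove a separation for Gaussian inputs with a constant failure probability.

## A Proofs from Sec. 3

Throughout this appendix we set
$$m=5L,\qquad\epsilon=\frac1{nd^9},\qquad\xi=20d^2\epsilon,\qquad\eta=\frac1{d^2}.$$
Note that $L\ge3$, $d\ge7200$, $K=16rm$ and $|B_0|\ge16Lm$.

### A.1 The Test Points

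Let $\nu_{(0,j)}$ be the indicator of $B_0$, viewed as a function on blocks. For a node $q$, let $\nu_q$ be the average of $\nu$ over its two parents, plus the indicator of $C(q)$. If $q$ has level $\ell$, then by induction:

- $0\le\nu_q\le1$, $\ \nu_q(B_0)=1$, and $\sum_B\nu_q(B)=1+\ell r$;
- on blocks of level $\ell$, the function $\nu_q$ is the indicator of $C(q)$;
- on blocks of higher level it vanishes.

Induction also gives $|g_q(\mathbf x)-g_q(\mathbf x')|\le\sum_B\nu_q(B)|\rho_B(\mathbf x)-\rho_B(\mathbf x')|$. Thus $f$ is $d$-Lipschitz for the $\ell_\infty$ norm. Since $\sum_B1/|B|<1$, Cauchy-Schwarz shows that it is $1$-Lipschitz for the Euclidean norm.

For $a\in B$ let $\theta_{q,a}=\nu_q(B)/|B|$, and define the affine functions
$$P_q(\mathbf x)=r-\frac12+\sum_{a\in[d]}\theta_{q,a}(x_a-1),\qquad F=\frac1n\sum_jP_{(L,j)}.$$
For $\mathbf x\ge0$, these are the values that $g_q$ and $f$ would take if $\sigma$ were removed from the recursion.

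**Lemma A.1.** *Let $\mathbf x\ge0$.*

1. *If $\rho_B(\mathbf x)<1$ for at most one block, then $f(\mathbf x)=F(\mathbf x)$.*
2. *If $\rho_B(\mathbf x)\ge1$ for all $B\notin C(q)$, then $f(\mathbf x)=F(\mathbf x)+\frac1n\sigma(-P_q(\mathbf x))$.*

*Proof.* In the first case $P_q\ge r-\frac32>0$ for all nodes, so no ReLU changes its argument.

In the second case, nodes $q'$ below the level of $q$ have $P_{q'}\ge r-\frac12$. Any other node $q'$ of the same level shares at most $r-1$ blocks with $q$, so $P_{q'}\ge\frac12$. All these nodes satisfy $g_{q'}=P_{q'}$, while $g_q=P_q+\sigma(-P_q)$. At higher levels every ReLU receives a sum of nonnegative terms. Each node below level $L$ feeds two nodes with weight $\frac12$. Hence the sum of $g-P$ over each higher level is still $\sigma(-P_q)$. ∎

Let $\mathbf x_B$ be $\mathbf 1$ with the coordinates of $B$ set to zero. Let $\mathbf s_q$ be the indicator vector of the union of the blocks in $C(q)$, and put
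$$\mathbf x_q=\mathbf 1-\mathbf s_q,\qquad\mathbf y_q=\mathbf x_q+\frac{\mathbf 1}d,\qquad\mathbf c_q=\mathbf x_q+\frac{\mathbf s_q}{2r},\qquad\mathbf c_{q,a}=\mathbf c_q+\mathbf e_a-\frac{\theta_{q,a}}r\,\mathbf s_q.$$
The *test set* $X\subset[-2,2]^d$ consists of the following points, over all nodes $q$ and blocks $B$.

| Points | Value of $f$ |
|---|---|
| $\mathbf 1$, and $\mathbf 1\pm\mathbf e_a$ for $a\in[d]$ | $F$ |
| $\mathbf x_B+\mathbf e_a$ for $a\in B$ | $F$ |
| $\mathbf x_{B_0}-\mathbf e_a$ for $a\in B_0$ | $F+2/\lvert B_0\rvert$ |
| $\mathbf y_q$, and $\mathbf y_q\pm\mathbf e_a/d$ for $a\in[d]$ | $F-P_q/n$ |
| $\mathbf x_q+\mathbf e_a$ for $a\in\operatorname{supp}\mathbf s_q$ | $F-P_q/n$ |
| $\mathbf c_q$, and $\mathbf c_{q,a}$ for $a\in[d]$ | both $F$ and $F-P_q/n$ |

The first two rows follow from Lemma A.1(1). The third follows from the second, because $f$ is even in each coordinate and $\partial_aF=1/|B_0|$ for $a\in B_0$. The remaining points satisfy the assumption of Lemma A.1(2). We have $P_q(\mathbf x_q)=-\frac12$, and $P_q$ increases by $r$ along $\mathbf s_q$ and by at most $1+Lr$ along $\mathbf 1$. So $P_q<0$ in the fourth and fifth rows, and $P_q=0$ in the sixth. Counting gives $|X|\le6dnL\le nd^2/2$.

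We let $\mathcal D$ be the law of $\boldsymbol\tau\odot\mathbf x+\boldsymbol\zeta$, where $\mathbf x\in X$, $\boldsymbol\tau\in\{\pm1\}^d$ and $\boldsymbol\zeta\in[-\epsilon/d,\epsilon/d]^d$ are independent and uniform. Its density is at most $(d/(2\epsilon))^d$.

### A.2 Choosing an Orthant

A coordinate $a\in B$ is *exceptional* for a hidden neuron $u$ if $z_u(\mathbf x_B-\mathbf e_a)$ lies outside the interval
$$\Big[\min_{a'\in B}z_u(\mathbf x_B+\mathbf e_{a'}),\ \max_{a'\in B}z_u(\mathbf x_B+\mathbf e_{a'})\Big].$$
An ICNN is *balanced* if each of its hidden neurons $u$ satisfies two conditions:

- **(B1)** Each block has at most $2m$ coordinates that are exceptional for $u$.
- **(B2)** For each node $q$, some $a\in\operatorname{supp}\mathbf s_q$ has $z_u(\mathbf x_q+\mathbf e_a)\ge z_u(\mathbf x_q)$.

**Lemma A.2.** *Suppose that $\mathcal N$ satisfies (1) and has at most $4^L$ hidden neurons. Then some balanced ICNN of the same width and depth is within $2\epsilon$ of $f$ at every point of $X$.*

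*Proof.* Consider the ICNN $\mathbf x\mapsto\mathcal N(\boldsymbol\tau\odot\mathbf x+\boldsymbol\zeta)$. Since $f$ is even in each coordinate and $d$-Lipschitz for $\ell_\infty$, we have $|f(\boldsymbol\tau\odot\mathbf x+\boldsymbol\zeta)-f(\mathbf x)|\le\epsilon$. By (1) and a union bound over $X$, the new network is within $2\epsilon$ of $f$ on all of $X$ with probability at least $\frac12$. Fix $\boldsymbol\zeta$ so that this holds for at least half of the vectors $\boldsymbol\tau$. We bound the probability over $\boldsymbol\tau$ that the new network is not balanced.

Fix $u$ and $B$, and condition on the signs outside $B$. This determines $\mathbf p=\boldsymbol\tau\odot\mathbf x_B+\boldsymbol\zeta$, and hence the $2|B|$ numbers $z_u(\mathbf p\pm\mathbf e_a)$ for $a\in B$. The signs in $B$ select one number from each pair, independently and uniformly. If $m$ unselected numbers exceed all the selected ones, then the $m$ largest numbers, with ties broken in a fixed way, are all unselected. This has probability at most $2^{-m}$. The same holds for the smallest numbers, so (B1) fails for $u$ and $B$ with probability at most $2\cdot2^{-m}$.

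Now fix $u$ and $q$, and condition on the signs outside $\operatorname{supp}\mathbf s_q$. This determines $\mathbf p=\boldsymbol\tau\odot\mathbf x_q+\boldsymbol\zeta$. By convexity, for each $a$ at least one of $z_u(\mathbf p\pm\mathbf e_a)$ is at least $z_u(\mathbf p)$. So (B2) fails with probability at most $2^{-rK}\le2^{-m}$.

The total failure probability is at most $4^L(2+4Lr+nL)2^{-m}\le4^L\cdot4^L\cdot2^{-5L}<\frac12$. Some $\boldsymbol\tau$ therefore has both properties. ∎

In Subsections A.3 to A.5, $\mathcal N$ is a balanced ICNN that is within $2\epsilon$ of $f$ on $X$.

### A.3 Finding a Single Neuron

For each hidden neuron $u$, fix a supporting line $t_u\le\varphi_u$ at the point $z_u(\mathbf 1)$, and let $p_u\ge0$ be its slope. Replacing every $\varphi_u$ by $t_u$ gives a network with affine preactivations $Z_u$, which agree with $z_u$ at $\mathbf 1$. The *gaps* $E_u=z_u-Z_u$ satisfy
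$$E_u=\sum_vA_{uv}\big[\,p_vE_v+(\varphi_v-t_v)(z_v)\,\big].\tag{2}$$
In particular, all gaps are nonnegative, and they vanish in layer $1$. For $a\in B$, define the *bending* of $u$ at $a$ by
$$\kappa_u(a)=\frac{|B|}2\,E_u(\mathbf x_B-\mathbf e_a).$$
By (2),
$$\kappa_u(a)\ge\sum_vA_{uv}\,p_v\,\kappa_v(a).\tag{3}$$

For a given node $q$, we make the same construction at $\mathbf y_q$ in place of $\mathbf 1$, and denote the results by $t'_u,p'_u,Z'_u,E'_u$.

**Lemma A.3.** *On $[-2,2]^d$ we have $|Z_o-F|\le\xi-2\epsilon$ and $|Z'_o-(F-P_q/n)|\le\xi-2\epsilon$. Consequently, $E_o\le\xi$ at the test points where $f=F$, and $E'_o\le\xi$ at the test points where $f=F-P_q/n$. Also, $|\kappa_o(a)-1|\le\eta$ for all $a\in B_0$.*

*Proof.* The affine function $Z'_o-(F-P_q/n)$ has absolute value at most $2\epsilon$ at $\mathbf y_q$. Since $Z'_o\le\mathcal N$, it is at most $2\epsilon$ at the points $\mathbf y_q\pm\mathbf e_a/d$. Its slopes are therefore at most $4d\epsilon$ in absolute value. On the cube it is bounded by $2\epsilon+4d\cdot4d\epsilon\le\xi-2\epsilon$. The same argument applies to $Z_o-F$, using $\mathbf 1$ and $\mathbf 1\pm\mathbf e_a$. The other claims follow from the table and from $d\xi\le\eta$. ∎

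Given numbers $\bar p_v\ge0$, let $\alpha_u$ be the following sum over all paths from $o$ down to $u$. Each path contributes the product of the weights $A$ on its edges and the numbers $\bar p_v$ at its interior neurons. Substituting layer by layer shows that, for any quantities $V_u$ and $Y_v$,
$$V_u=\sum_vA_{uv}(\bar p_vV_v+Y_v)\ \text{ for all }u\qquad\Longrightarrow\qquad V_o=\sum_v\alpha_vY_v.\tag{4}$$

**Lemma A.4.** *Fix a node $q$. Let $\bar p_u=\min\{p_u,p'_u\}$ and $\mu_u=\alpha_u|p_u-p'_u|$. There are a set $U_q$ of hidden neurons with $p_u>p'_u$, and numbers $\lambda_u>0$ for $u\in U_q$, such that:*

1. *$\sum_{u\in U_q}\mu_u\lambda_u\ge(1-\eta)/n$.*
2. *If $u\in U_q$ and $a\in B$ is not exceptional for $u$, then $|\kappa_u(a)-\lambda_u\nu_q(B)|\le\eta\lambda_u$.*

*Proof.* Let $U^+=\{u:p_u>p'_u\}$, $U^-=\{u:p_u<p'_u\}$ and $U=U^+\cup U^-$. Outside $U$ the supporting lines $t_u$ and $t'_u$ have equal slopes, so they coincide. For $u\in U$ they cross at a point $b_u$, and $t_u(z)-t'_u(z)=(p_u-p'_u)(z-b_u)$. Define the affine functions
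$$\Lambda_u=Z_u-b_u\quad(u\in U^+),\qquad\Lambda_u=Z'_u-b_u\quad(u\in U^-).$$

**Decomposing the crease.** For $u\in U$, direct substitution gives
$$t_u(Z_u)-t'_u(Z'_u)=\bar p_u(Z_u-Z'_u)+(p_u-p'_u)\Lambda_u.$$
Outside $U$ the same holds without the last term. Applying (4) to $V=Z-Z'$ yields
$$Z_o-Z'_o=\sum_{u\in U^+}\mu_u\Lambda_u-\sum_{u\in U^-}\mu_u\Lambda_u.\tag{5}$$

Next, (2) and (4) give $E_o=\sum_u\alpha_uY_u$, where $Y_u=(p_u-\bar p_u)E_u+(\varphi_u-t_u)(z_u)\ge0$. Likewise $E'_o=\sum_u\alpha_uY'_u$, with $Y'_u\geq 0$ defined from the primed quantities. Since $\varphi_u\ge\max\{t_u,t'_u\}$, every $u\in U^+$ satisfies
$$\frac{Y_u}{p_u-p'_u}\ge E_u+\sigma(b_u-z_u)\ge\sigma(-\Lambda_u),\qquad\frac{Y'_u}{p_u-p'_u}\ge\sigma(z_u-b_u)\ge\sigma(\Lambda_u).$$
The same holds for $u\in U^-$ with primed and unprimed quantities exchanged. Therefore, at every point,
$$\sum_{u\in U^+}\mu_uE_u\le E_o,\qquad\sum_{u\in U^-}\mu_uE'_u\le E'_o,\qquad\sum_{u\in U}\mu_u|\Lambda_u|\le E_o+E'_o.\tag{6}$$

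**Aligning the neurons with $q$.** For $u\in U$ let $\lambda_u=(\Lambda_u(\mathbf 1)-\Lambda_u(\mathbf x_q))/r$. By Lemma A.3, $Z_o-Z'_o$ is within $2\xi$ of $P_q/n$ on the cube. Evaluating (5) at $\mathbf 1$ and $\mathbf x_q$, and using $r\geq 2$, gives
$$\sum_{u\in U^+}\mu_u\lambda_u-\sum_{u\in U^-}\mu_u\lambda_u\ge\frac1n-2\xi.\tag{7}$$
Define the error of $u$ by
$$\Delta_u=\sum_{a\in[d]}|\partial_a\Lambda_u-\theta_{q,a}\lambda_u|+\begin{cases}\sum_B\sum_{a\in B}E_u(\mathbf x_B+\mathbf e_a),&u\in U^+,\\[2pt] \sum_{a\in\operatorname{supp}\mathbf s_q}E'_u(\mathbf x_q+\mathbf e_a),&u\in U^-.\end{cases}$$
Observe that $\partial_a\Lambda_u-\theta_{q,a}\lambda_u=\Lambda_u(\mathbf c_{q,a})-\Lambda_u(\mathbf c_q)$, and that $E_o+E'_o\le2\xi$ at both of these points. So (6) and Lemma A.3 give
$$\sum_{u\in U}\mu_u\Delta_u\le4d\xi+d\xi+d\xi=6d\xi.\tag{8}$$

**Discarding the inaccurate neurons.** Let $U_q=\{u\in U^+:d\Delta_u<\eta\lambda_u\}$. Every other $u\in U^+$ has $\lambda_u\le d\Delta_u/\eta$. For $u\in U^-$, take the coordinate $a$ given by (B2). Since $\theta_{q,a}=1/K$,
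$$0\le z_u(\mathbf x_q+\mathbf e_a)-z_u(\mathbf x_q)\le\partial_a\Lambda_u+E'_u(\mathbf x_q+\mathbf e_a)\le\frac{\lambda_u}K+\Delta_u.$$
Hence $-\lambda_u\le K\Delta_u\le d\Delta_u/\eta$. Combining these bounds with (7) and (8),
$$\sum_{u\in U_q}\mu_u\lambda_u\ge\frac1n-2\xi-\frac{6d^2\xi}\eta\ge\frac1n\Big(1-\frac{140}{d^3}\Big)\ge\frac{1-\eta}n.$$

**Computing the bending.** Let $u\in U_q$, fix a block $B$, and put $\theta=\nu_q(B)/|B|$. For every $a'\in B$, the number
$$z_u(\mathbf x_B+\mathbf e_{a'})-Z_u(\mathbf x_B)=\partial_{a'}\Lambda_u+E_u(\mathbf x_B+\mathbf e_{a'})$$
is within $\Delta_u$ of $\theta\lambda_u$. If $a\in B$ is not exceptional, the same is therefore true of $z_u(\mathbf x_B-\mathbf e_a)-Z_u(\mathbf x_B)$. It follows that
$$E_u(\mathbf x_B-\mathbf e_a)=z_u(\mathbf x_B-\mathbf e_a)-Z_u(\mathbf x_B)+\partial_a\Lambda_u$$
is within $2\Delta_u$ of $2\theta\lambda_u$. Multiplying by $|B|/2$ gives $|\kappa_u(a)-\lambda_u\nu_q(B)|\le d\Delta_u\le\eta\lambda_u$. ∎

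### A.4 Finding a Path

Fix $a_0\in B_0$, to be chosen below, and write $\beta_u=\kappa_u(a_0)$. The *walk* is a Markov chain on the neurons with $\beta_u>0$, started at $o$. From $u$ it moves to a neuron $v$ of the preceding layer with probability $A_{uv}p_v\beta_v/\beta_u$. By (3) these probabilities sum to at most $1$, and with the remaining probability the walk stops.

A hidden neuron $u$ has *type* $q$ if $\beta_u>0$ and
$$\Big|\frac{\kappa_u(a)}{\beta_u}-\nu_q(B)\Big|\le4\eta$$
for every block $B$ and every $a\in B$ that is not exceptional for $u$. For distinct nodes the functions $\nu_q$ differ by $1$ on some block, so by (B1) a neuron has at most one type.

The *type sequence* lists the types that the walk visits, ignoring neurons without a type and merging consecutive repetitions. The walk *reaches level $\ell$* at the first time its type sequence has the form $q_L,\dots,q_\ell$, where $q_L$ has level $L$ and each later entry is a parent of the one before. The walk is *complete* if it reaches level $1$.

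**Lemma A.5.** *For a suitable $a_0\in B_0$:*

1. *The walk is complete with probability at least $3/4$.*
2. *Condition on any history up to the time the walk reaches level $\ell$. For every node $q$ of level $\ell'\le\ell-r$, the probability that the walk reaches level $\ell'$ with $q_{\ell'}=q$ is at most $2/n$.*

*Proof.* **The walk visits many types.** Fix $q$, and use the notation of Lemma A.4. Suppose that $u\in U_q$ and that $a_0$ is not exceptional for $u$. Then $|\beta_u-\lambda_u|\le\eta\lambda_u$, and $u$ has type $q$ because $2\eta/(1-\eta)\le4\eta$.

Mark each hidden neuron $v$ on the walk independently, with probability $1-\bar p_v/p_v$. The factors $\beta$ telescope along a path, so the probability that $u$ is the first marked neuron equals
$$\alpha_u(p_u-p'_u)\frac{\beta_u}{\beta_o}=\mu_u\frac{\beta_u}{\beta_o}\ge\frac{1-\eta}{1+\eta}\,\mu_u\lambda_u.$$
Here every path that contributes to $\alpha_u$ is available to the walk, since (3) makes $\beta$ positive along it. The events for different $u$ are disjoint, and each implies a visit to type $q$.

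A uniformly random $a_0\in B_0$ is exceptional for a given $u$ with probability at most $2m/|B_0|\le1/(8L)$. Sum over $u$ and over all $nL$ nodes, and average over $a_0$. For some $a_0$, which we now fix, the expected number of distinct types visited is at least
$$L\,\frac{(1-\eta)^2}{1+\eta}\Big(1-\frac1{8L}\Big)\ge L-\frac15.\tag{9}$$

**Bounding the transitions.** Let $u$ have type $q$, let $B\ne B_0$, and let $B'\subseteq B$ consist of the coordinates that are not exceptional for $u$. Define
$$\Phi_v=\frac1K\sum_{a\in B'}\frac{\kappa_v(a)}{\beta_v},$$
and set $\Phi=0$ once the walk stops. By (3), $\Phi$ is a nonnegative supermartingale along the walk. We have $\Phi_u\le\nu_q(B)+4\eta$.

Suppose that $v$ has a type whose code contains $B$. At least $K-4m$ coordinates of $B$ are exceptional for neither $u$ nor $v$, so $\Phi_v\ge(1-\frac1{4r})(1-4\eta)$. By optional stopping, the walk from $u$ visits such a neuron with probability at most
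$$\frac{\nu_q(B)+4\eta}{(1-\frac1{4r})(1-4\eta)}\ \le\ \begin{cases}5\eta,&\nu_q(B)=0,\\[2pt] \frac12\big(1-\frac1{2r}\big)^{-1},&\nu_q(B)=\frac12.\end{cases}\tag{10}$$

**Proof of the first claim.** Call a transition from $q$ to $q'\neq q$ *legal* if $q'$ is a parent of $q$, or lies at least two levels below $q$. If it is illegal, then $C(q')$ contains a block on which $\nu_q$ vanishes. This is clear when the level of $q'$ is at least that of $q$. Otherwise $q=(\ell,j)$ and $q'=(\ell-1,j')$, where $j'_k\ne j_k$ for some $k\ne k(\ell)$, and we take the block $B(\ell-1,k,j'_k)$.

By (10) and a union bound over blocks, each entry of the type sequence is followed by an illegal transition with conditional probability at most $10Lr\eta$. Cut the sequence into *runs* at its illegal transitions. A run has at most $L$ entries, so it is followed by another run with conditional probability at most $\gamma=10L^2r\eta\le1/d$. The expected total length of the runs after the first is at most $L\gamma/(1-\gamma)\le1/100$.

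By (9), the first run has expected length at least $L-\frac14$. Its length is an integer that is at most $L$, so it equals $L$ with probability at least $\frac34$. A run of length $L$ starts at level $L$ and always moves to a parent, so in this event the walk is complete.

**Proof of the second claim.** Let $\tilde q$ be a node of level $h\ge2$, and let $(h-1,j')$ be one of its parents. The code of this parent contains $B(h-1,k(h),j'_{k(h)})$, on which $\nu_{\tilde q}=\frac12$. So (10) bounds the probability of moving from $\tilde q$ to this parent.

Now condition further on the history up to the time the walk reaches level $\ell'+r$. Exactly one sequence of parents leads from $q_{\ell'+r}$ to $q$, because $r$ consecutive levels offer each bit for flipping exactly once. The walk follows it with probability at most $2^{-r}(1-\frac1{2r})^{-r}\le2/n$. ∎

### A.5 Counting the Layers

**Lemma A.6.** *We have $T\ge L+1$, and $T\ge R^{S(1-40Rw/n)-1}$ for every integer $R\ge2$.*

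*Proof.* A complete walk visits at least $L$ hidden neurons in distinct layers. None of them is in layer $1$, where $\beta$ vanishes. Hence $T\ge L+1$.

**Each neuron serves few types.** For a hidden neuron $v$ with $\beta_v>0$, start the walk at $v$ and consider the first type it sees, counting $v$ itself. Let $D_v$ be the set of nodes $q$ of level at least $2$ such that, with probability greater than $\frac12$, this first type is $q$ or a parent of $q$. Each node is a parent of at most two nodes, so these probabilities sum to at most $3$. Thus $|D_v|\le5$.

An *anomaly* occurs when the walk arrives at a neuron $v$, the type sequence of the strictly earlier neurons is a path of parents $q_L,\dots,q_\ell$ with $\ell\ge2$, and $q_\ell\notin D_v$. After its first anomaly, the walk is complete with conditional probability at most $\frac12$. Therefore
$$\Pr[\text{complete, with an anomaly}]\le\Pr[\text{not complete}]\le\tfrac14.$$
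Call the walk *regular* if it is complete and has no anomaly. This has probability at least $\frac12$.

**A stack of intervals.** Let $H=\lceil\log_RT\rceil$. Form the complete $R$-ary tree of intervals of layers, with root $[R^H]$ and single layers as leaves. For $s=0,\dots,S$, let $v_s$ be the neuron at which the walk reaches level $L-sr$, if it does.

We maintain a stack of nested intervals, initially holding only the root. When the walk arrives at $v_s$ for $s\ge1$, we do one of the following:

- If the top interval contains the layer of $v_s$, we push its child that contains this layer.
- Otherwise, we pop intervals until the top one contains this layer.

After step $s$ the top interval contains the layer of $v_s$. In the first case the top interval contains the distinct layers of $v_{s-1}$ and $v_s$, so it does have children.

For a complete walk, let $N$ be the total number of popped intervals. At most $N$ of the $S$ steps fail to push, so at least $S-2N$ pushed intervals remain at the end. The tree has height $H$, and hence
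$$H\ge S-2N.\tag{11}$$

**Few intervals are popped.** Fix $s\in[S]$ and condition on the history up to $v_{s-1}$. This determines the top interval $J$. Let $Q$ be the union of the sets $D_v$ over all neurons $v$ in a layer immediately below one of the $R$ children of $J$. Then $Q$ is determined by the history, and $|Q|\le5Rw$.

Suppose that the walk is regular, that step $s$ pushes a child $J'$, and that $J'$ is later popped. The walk descends one layer at a time. It therefore visits a neuron $v$ in the layer immediately below $J'$, strictly after $v_s$ and no later than $v_S$. The last type $q$ seen strictly before $v$ has level between $2$ and $L-sr$. There is no anomaly, so $q\in D_v\subseteq Q$.

This node lies at least $r$ levels below the type of $v_{s-1}$. By Lemma A.5(2) and a union bound over $Q$, the event just described has conditional probability at most $10Rw/n$. Summing over $s$,
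$$\mathbb E\big[N\cdot\mathbb I\{\text{regular}\}\big]\le\frac{10SRw}n.$$
Some regular walk therefore has $N\le20SRw/n$. By (11) we get $H\ge S(1-40Rw/n)$, and the lemma follows from $T\ge R^{H-1}$. ∎

### A.6 Completing the Proof

*Proof of Thm. 3.1.* The stated properties of $f$ and $\mathcal D$ were checked in Subsections 3.1 and A.1.

If $wT\le4^L$, then Lemmas A.2 and A.6 give both $T\ge L+1$ and the general bound in the first part. This proves the second part.

It remains to prove that bound when $wT>4^L$. If $40Rw\ge n$, it is trivial. Otherwise $w,R\le n$, and
$$T>4^L/n\ge2^L\ge n^S\ge R^S.$$
Finally, when $w\le n/160$, the choice $R=\lfloor n/(80w)\rfloor\ge2$ gives $T\ge R^{S/2-1}$. ∎

## B Proofs from Sec. 4

*Proof of Thm. 4.1.* Write $M=2^i$. Every layer holds the $d$ neurons $\sigma(x_a)$, so each $\rho_B$ is available from the second layer on. A *batch* is a set of $M$ nodes of one level that agree in their last $r-i$ bits. We compute a batch of level $\ell$ in $T_\ell$ layers, using at most $\ell M$ further neurons per layer. Clearly we can take $T_1=1$.

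For $\ell\geq 2$ there are two cases:

- If $k(\ell)\le i$, the parents of a batch form one batch, and we take $T_\ell=T_{\ell-1}+1$.
- Otherwise they form two batches. We compute the first, and carry its $M$ values while computing the second. The values are nonnegative, so ReLU neurons carry them unchanged. This gives $T_\ell=2T_{\ell-1}+1$.

The second case occurs for exactly $S(r-i)$ of the levels $2,\dots,L$. Hence $T_L\le L(n/M)^S$. We compute the $n/M$ batches of level $L$ in turn, and add their values into one more neuron. All weights leaving hidden neurons are nonnegative, and the width and depth are as claimed.

Now let $2d\le w\le n/d$, and take the largest power of two $M\le w/(4L)$. Then $d+LM+1\le w$ and $n/M\le8Ln/w\le(n/w)^2$, so the depth is at most $(n/w)^{2S+3}$.

For the lower bound, $n/w\ge d\ge7200$ implies $\lfloor n/(80w)\rfloor\ge(n/w)^{1/2}$. For $S\ge4$, Thm. 3.1 then gives depth at least $(n/w)^{S/8}$. ∎
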